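# Convergence of the infinite bi-Lanczos method for delay eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infinite bi-Lanczos method of Gaaf and Jarlebring reduces a nonlinear eigenvalue problem to an infinite tridiagonal matrix. We ask whether this matrix is compact, and answer the question for two classes of delay problems. The first consists of the single-delay problems, of any order, whose undelayed part is regular. The second consists of retarded problems with arbitrary delays and no delayed derivatives, in which the matrix of the longest delay is nonsingular and nonderogatory. For almost all starting vectors, and all complex shifts outside a set of Hausdorff dimension at most one, the method does not break down in exact arithmetic and its coefficients tend to zero. Every eigenvalue is then found, at a factorial rate that we determine exactly, and every bounded region is free of spurious Ritz values from some step on. Under the same conditions the whole diagonal Padé sequence of the transfer function converges locally uniformly away from its poles.

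## 1. Introduction

Let $M:\mathbb C\to\mathbb C^{n\times n}$ be the characteristic matrix of a linear delay equation. We consider the problem of finding $\lambda\in\mathbb C$ and nonzero vectors $x,y$ with
$$M(\lambda)x=0,\qquad M(\lambda)^*y=0,$$
where $M$ is of one of the following two types.

**(I)** $M(\lambda)=P_0(\lambda)+e^{-\tau\lambda}P_1(\lambda)$, where $\tau>0$ and $P_0,P_1$ are matrix polynomials with $\det P_0\not\equiv0$ and $P_1\not\equiv0$. Let $N$ be the dimension over $\mathbb C(\lambda)$ of the span of the matrices $(P_0^{-1}P_1)^j$, $j\ge1$. Thus $1\le N\le\operatorname{rank}P_1$.

**(II)** $M(\lambda)=P_0(\lambda)+\sum_{j=1}^m e^{-\tau_j\lambda}A_j$, where $0<\tau_1<\dots<\tau_m=\tau$, the matrix polynomial $P_0$ is monic of degree $\rho\ge1$, and $A_m$ is nonsingular and nonderogatory. Let $N=n$.

The *index* $\iota(\lambda)$ of an eigenvalue is the order of the pole of $M^{-1}$ at $\lambda$.

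The infinite bi-Lanczos method [6] is a two-sided counterpart of the infinite Arnoldi method [11]; see [14] for a symmetric variant. Given a shift $\sigma$ that is not an eigenvalue, it applies the non-Hermitian Lanczos process to
$$\mathbf A=\mathbf e_1\otimes\mathbf N+\mathbf S\otimes I,\qquad \mathbf N=-M(\sigma)^{-1}\begin{bmatrix}M'(\sigma)&\tfrac12M''(\sigma)&\tfrac13M'''(\sigma)&\cdots\end{bmatrix},$$
where $\mathbf S$ has the subdiagonal $1,\frac12,\frac13,\dots$ and is zero elsewhere. Up to normalization, we write the starting vectors as
$$\mathbf x=\mathbf e_1\otimes M(\sigma)^{-1}b,\qquad \tilde{\mathbf y}=\mathbf N^*c,\qquad b,c\in\mathbb C^n.$$
After $k$ steps the method has produced a tridiagonal matrix $T_k$ with diagonal entries $\alpha_j$, subdiagonal entries $\beta_j$ and superdiagonal entries $\gamma_j$, where $|\beta_j|=|\gamma_j|$. By *Ritz values* we mean the numbers $\sigma+1/\theta$, where $\theta$ is a nonzero eigenvalue of $T_k$.

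No convergence theory is given in [6]. Since the projection is oblique, the entries of $T_k$ can be arbitrarily large, and Ritz values can appear far from the spectrum. On the other hand, the spectrum of a delay problem is discrete. It is therefore natural to ask whether the infinite tridiagonal matrix $\mathbf T$ built by the method is compact. Our main result is that it is, for almost all choices of the parameters.

**Theorem 1.1 (Convergence).** *Let $M$ be of type (I) or (II). For almost every $(b,c)\in\mathbb C^n\times\mathbb C^n$ there is a set $\Sigma\subset\mathbb C$ of Hausdorff dimension at most one such that the following holds, in exact arithmetic, for every shift $\sigma\notin\Sigma$.*

1. *The method does not break down, and $\alpha_k,\beta_k,\gamma_k\to0$. For almost every $\sigma$ these coefficients are $O(k^{-1/2+\varepsilon})$ for every $\varepsilon>0$.*
2. *Take any disk with no eigenvalue on its boundary. For all large $k$, the number of Ritz values in the disk equals the sum of the indices of the eigenvalues in it.*
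3. *The Ritz values $\lambda^{(k)}$ that tend to an eigenvalue $\lambda$ satisfy*
$$\lim_{k\to\infty}k\,|\lambda^{(k)}-\lambda|^{\iota(\lambda)/(2k)}=\tfrac e4N\tau|\lambda-\sigma| .$$
4. *If $\iota(\lambda)=1$, the corresponding approximate right and left eigenvectors, suitably scaled, converge to eigenvectors faster than any geometric sequence.*
5. *The $[k/k]$ Padé approximants $R_k$ at $\sigma$ of $h(\lambda)=c^*M(\lambda)^{-1}b$ converge to $h$ locally uniformly away from the eigenvalues. There, $k|h(\lambda)-R_k(\lambda)|^{1/(2k)}\to\frac e4N\tau|\lambda-\sigma|$.*

The Ritz values are the poles of $R_k$, so the closest earlier results belong to Padé theory. Diagonal approximants of a function meromorphic in the plane converge in measure and in capacity [15, 17], and almost everywhere if its order is less than two [5]. These theorems do not exclude spurious poles. Such poles can make the approximants of an entire function diverge at every point except the center [22]. For functions meromorphic in a disk they can spoil every subsequence [13].

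Locally uniform convergence of the whole diagonal is known under positivity assumptions [1, 7], for very regular Taylor coefficients [12], and for functions with explicit continued fractions. We know of no earlier result of this kind for general transfer functions of delay systems. (Note that $R_k$ is not the familiar approximant obtained by replacing $e^{-\tau\lambda}$ in $M$ by its own Padé approximant.) A recent analysis of eigensolvers based on rational approximation of $h$ takes the absence of surplus poles as a hypothesis [19, Theorem 3.2].

The idea of the proof is to regard the shift as a variable. The method breaks down at the zeros of Hankel determinants $H_k(\sigma)$, and
$$\operatorname{tr}T_k=\frac1{2k}\frac{H_k'(\sigma)}{H_k(\sigma)} .$$
Even for a single delay, the general bounds for exponential polynomials [20] allow $H_k$ a number of zeros of order $k^2$ in a fixed disk. We show that it has only $O(\log^6k)$. To do so, we identify the Hankel matrix with a finite section, in the Legendre basis, of an operator composed of translations and derivatives. We then invert this section up to an error of numerical rank $O(\log^2k)$.

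Section 2 reformulates the method in terms of $h$, and Section 3 treats the finite sections. The theorem is proved in Section 4. Section 5 gives examples, one of which shows that the conclusions can fail at every shift for a general entire $M$.

Throughout, $C$ denotes a constant that is independent of $k$ and may change between occurrences. In estimates we take $k\ge2$, so that constant factors can be absorbed into $k^C$. From now until Section 5 we use the variable $z=-\tau\lambda$. This only rescales the Lanczos coefficients, and turns $e^{-\tau\lambda}$ into $e^z$. In type (II) we multiply $M$ by a constant to keep $P_0$ monic.

## 2. Scalar reformulation

### 2.1. Moments and Padé approximants

Let $x_j$ be the Taylor coefficients of $M(z)^{-1}b$ at $\sigma$, so that $h_j=c^*x_j$ are those of $h$. By induction, the blocks of $\mathbf A^j\mathbf x$ are $x_j/0!,\ x_{j-1}/1!,\dots,x_0/j!$ followed by zeros, and $\mathbf N\mathbf A^j\mathbf x=x_{j+1}$. Hence $\tilde{\mathbf y}^*\mathbf A^j\mathbf x=h_{j+1}$. Define a linear functional on polynomials, and its Hankel determinants, by
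$$\mathcal L(\theta^j)=h_{j+1},\qquad H_k(\sigma)=\det[h_{i+j+1}]_{i,j=0}^{k-1},\qquad H_0=1 .$$

We use the following classical facts [8, 9]. The process never breaks down if and only if all $H_k(\sigma)$ are nonzero. In that case put $\Omega_k=H_{k+1}/H_k$ and $\omega_k=\beta_{k+1}\gamma_{k+1}$. The polynomials $p_k(\theta)=\det(\theta I-T_k)$ satisfy
$$p_{k+1}=(\theta-\alpha_{k+1})p_k-\omega_kp_{k-1},\qquad \mathcal L(p_jp_k)=\delta_{jk}\Omega_k,\qquad \omega_k=\Omega_k/\Omega_{k-1}. \tag{2.1}$$
With $w=z-\sigma$ and $Q_k(w)=\det(I-wT_k)$,
$$R_k(z)=h_0+h_1w\,e_1^T(I-wT_k)^{-1}e_1,\qquad R_{k+1}-R_k=\frac{\Omega_kw^{2k+1}}{Q_kQ_{k+1}} . \tag{2.2}$$

### 2.2. Dependence on the shift

The next identities are a form of the first master symmetry of the Toda lattice, cf. [4]. We include the short proof.

**Lemma 2.1.** *Suppose $h$ is not rational. Then no $H_k$ vanishes identically, and $t_k=\operatorname{tr}T_k$ satisfies, as a function of $\sigma$,*
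$$t_k=\frac{H_k'}{2kH_k},\qquad t_k'=\operatorname{tr}T_k^2+(2k+1)\omega_k . \tag{2.3}$$
*Consequently,*
$$\alpha_k=t_k-t_{k-1},\qquad |\omega_k|\le\frac1k\Big(\max_{j\le k}|t_j'|+\sum_{j\le k}|\alpha_j|^2\Big). \tag{2.4}$$

*Proof.* Up to a nonzero constant, $H_k$ is the Wronskian of the linearly independent functions $z^j$ and $z^jh$, $0\le j<k$. So $H_k\not\equiv0$.

Since $h_j'=(j+1)h_{j+1}$, the derivative of $\mathcal L$ with respect to $\sigma$ is the functional $p\mapsto\mathcal L(\partial_\theta(\theta^2p))$. Expanding $\partial_\theta p_k/p_k$ in partial fractions gives
$$\theta^2\partial_\theta p_k=(k\theta+t_k)p_k+(\operatorname{tr}T_k^2)\theta^{k-1}+\text{terms of degree}<k-1 .$$
Also $\partial_\sigma p_k=-t_k'\theta^{k-1}+\cdots$. Differentiating $\Omega_k=\mathcal L(p_k^2)$ therefore gives
$$\Omega_k'/\Omega_k=(2k+2)\alpha_{k+1}+2t_k=2(k+1)t_{k+1}-2kt_k,$$
which telescopes to the first identity in (2.3). Differentiating $\mathcal L(p_kp_{k-1})=0$ gives
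$$(\operatorname{tr}T_k^2-t_k')\,\Omega_{k-1}+\big(2+k+(k-1)\big)\Omega_k=0,$$
which is the second.

Put $\Theta_k=\omega_1+\dots+\omega_k$ and $f_k=t_k'-\sum_{j\le k}\alpha_j^2$. The second identity reads
$$f_k=(2k+1)\omega_k+2\Theta_{k-1}=(2k+1)\Theta_k-(2k-1)\Theta_{k-1}.$$
Summation yields $2|\Theta_{k-1}|\le\max_{j\le k}|f_j|$, and (2.4) follows. ∎

### 2.3. Generic starting vectors

We will write $h=\hat a/\hat d$ with finite sums
$$\hat a(z)=\sum_\mu a_\mu(z)e^{\mu z},\qquad \hat d(z)=\sum_\mu d_\mu(z)e^{\mu z},\qquad 0\le\mu\le N, \tag{2.5}$$
where $a_\mu,d_\mu$ are polynomials. Certain terms with integer $\mu$ form the *principal parts* $a^0(z,e^z)$ and $d^0(z,e^z)$, where $a^0,d^0$ are polynomials in two variables. Their $N\times N$ Bezout matrix $B(z)$ is defined by
$$\frac{a^0(z,x)d^0(z,y)-d^0(z,x)a^0(z,y)}{x-y}=\sum_{i,j=0}^{N-1}B_{ji}(z)\,x^iy^{N-1-j}. \tag{2.6}$$
In type (II), the *weight* of a monomial $z^pe^{\mu z}$ is $p+\rho\mu$.

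**Proposition 2.2.** *For almost every $(b,c)$, each eigenvalue is a pole of $h$ of order equal to its index, $h$ is not rational, and there is a representation (2.5) with the following properties.*

*(a) In type (I), all terms belong to the principal parts. In type (II), the monomials of $\hat a$ and $\hat d$ have weights at most $\rho(N-1)$ and $\rho N$, respectively, and the principal parts consist of those for which equality holds.*

*(b) No principal minor of $B(z)$ vanishes identically.*

*(c) For large $|z|$ we have $|\hat a(z)|+|\hat d(z)|\ge|z|^{-C}\max(1,|e^{Nz}|)$.*

*Proof.* The orders of the poles are preserved unless $c^*Lb=0$ for one of the countably many leading Laurent coefficients $L$ of $M^{-1}$. This excludes a null set.

Consider type (I). Let $t^\nu+\delta_1t^{\nu-1}+\dots+\delta_\nu$ be the minimal polynomial of $W=-P_0^{-1}P_1$ over $\mathbb C(z)$. Then $N=\nu$ if $\delta_\nu\not\equiv0$, and $N=\nu-1$ otherwise. With $x=e^z$ and $W_i=W^i+\delta_1W^{i-1}+\dots+\delta_iI$,
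$$h=c^*(I-xW)^{-1}P_0^{-1}b=\frac{\sum_{i<\nu}x^i\,c^*W_iP_0^{-1}b}{1+\delta_1x+\dots+\delta_\nu x^\nu}.$$
Clearing denominators in $z$ gives (2.5).

Fix a generic point $z_0$, at which the minimal polynomial of $W(z_0)$ still has degree $\nu$. For a suitable $b$, the vectors $W_iP_0^{-1}b$, $i<\nu$, are independent at $z_0$. We can then choose $c$ to make the numerator at $z_0$ any polynomial in $x$ of degree less than $\nu$. If $N=\nu$, choose the numerator $1$. The Bezout matrix of the displayed fraction is then triangular with diagonal entries $-\delta_\nu(z_0)\ne0$. If $N=\nu-1$, choose $x^N$, which gives a triangular matrix with unit diagonal. So the product of the principal minors of $B(z_0)$ is a nonzero polynomial in $(b,\bar c)$. This proves (b).

In type (II), take $\hat d=\det M$ and $\hat a=c^*\operatorname{adj}(M)b$. Then (a) holds, and the principal parts are the same expressions for the matrix $z^\rho I+e^zA_m$. This matrix is of type (I) with $N=\nu=n$, so (b) follows from the previous case.

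If $h$ were rational, comparison of principal parts would show that $a^0/d^0$ is independent of $x$. Then $B=0$, contrary to (b).

For (c), multiply (2.6) by $x-y$ and compare the norms of the coefficient vectors of both sides as polynomials in $y$. This gives
$$(2+|z|)^C\big(|a^0(z,x)|+|d^0(z,x)|\big)\ge\|B(z)^{-1}\|^{-1}\max(1,|x|)^N ,$$
which proves (c) in type (I). In type (II), use this inequality at the point $(1,\xi)$ with $\xi=e^z/z^\rho$; the matrix $B(1)$ is invertible because $\det B$ is a monomial. We have
$$a^0(z,e^z)=z^{\rho(N-1)}a^0(1,\xi),\qquad d^0(z,e^z)=z^{\rho N}d^0(1,\xi),\qquad |z^pe^{\mu z}|=|z|^{p+\rho\mu}|\xi|^\mu .$$
The terms of lower weight therefore change $\hat a/z^{\rho(N-1)}$ and $\hat d/z^{\rho N}$ by only $o(1)\max(1,|\xi|)^N$. This proves (c). ∎

We fix such a pair $(b,c)$. Properties (a)–(c) are preserved by translations of $z$, so any given shift can be moved to the origin.

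## 3. Finite sections of the Bezoutian

We work in $L^2(0,N)$, with variable $s$ and norm $\|\cdot\|$. Let $\mathcal P_k$ be the space of polynomials of degree less than $k$, and let $\Pi=\Pi_k$ be the orthogonal projector onto it. Let $\phi_0,\phi_1,\dots$ be the orthonormal Legendre polynomials with positive leading coefficients. We write
$$Du=u',\qquad (Xu)(s)=su(s),\qquad (Vu)(s)=\int_0^su,\qquad e_z(s)=e^{zs}.$$
For each fixed $j$, Markov's inequality gives $\|u\|_{C^j}\le k^C\|u\|$ for $u\in\mathcal P_k$. We use this freely.

### 3.1. The bilinear form

We first realize the divided differences of $h$ by a bilinear form. This is an operator Bezoutian in the spirit of Sakhnovich [18]. Observe that
$$\frac{e^{\mu z_1+\nu z_2}-e^{\nu z_1+\mu z_2}}{z_1-z_2}=\int_\nu^\mu e^{z_1s}e^{z_2(\mu+\nu-s)}\,ds,$$
and that divided differences of polynomials are polynomials. Hence
$$\frac{\hat a(z_1)\hat d(z_2)-\hat d(z_1)\hat a(z_2)}{z_1-z_2}=\hat{\mathfrak b}(e_{z_1},e_{z_2}),$$
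where
$$\hat{\mathfrak b}(u,v)=\sum_{\mu,\nu}\int_\nu^\mu\big((a_\mu d_\nu)(D)u\big)(s)\,v(\mu+\nu-s)\,ds+\mathfrak r(u,v). \tag{3.1}$$
Here $\mathfrak r$ is a finite linear combination of products $u^{(i)}(\mu)v^{(j)}(\nu)$. Fix an integer $r$ that bounds the degrees of all $a_\mu d_\nu$, so that $\hat{\mathfrak b}$ is continuous on $C^r\times C^r$. The functionals $\hat{\mathsf a}(u)=\sum(a_\mu(D)u)(\mu)$ and $\hat{\mathsf d}(u)=\sum(d_\mu(D)u)(\mu)$ map $e_z$ to $\hat a(z)$ and $\hat d(z)$.

By Proposition 2.2(c), $\hat a$ and $\hat d$ have finitely many common zeros. Choose a polynomial $g$ such that $a=\hat a/g$ and $d=\hat d/g$ are entire and have none. Then
$$|a(z)|+|d(z)|\ge(2+|z|)^{-C}\max(1,|e^{Nz}|)\qquad(z\in\mathbb C). \tag{3.2}$$

The functionals $\hat{\mathsf a},\hat{\mathsf d}$ vanish on $\ker g(D)$. So does $\hat{\mathfrak b}$ in either argument, because exponentials span a dense subspace of $C^r$. Compose all three with the solution operator of $g(D)y=u$ with zero initial values. We obtain $\mathsf a,\mathsf d,\mathfrak b$, continuous in the $C^r$ norm, with $\mathsf a(e_z)=a(z)$, $\mathsf d(e_z)=d(z)$ and
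$$\mathfrak b(e_{z_1},e_{z_2})=d(z_1)d(z_2)\frac{h(z_1)-h(z_2)}{z_1-z_2},\qquad \mathfrak b(g(D)u,g(D)v)=\hat{\mathfrak b}(u,v). \tag{3.3}$$
Expanding the first identity at $z_1=z_2=\sigma$ gives
$$d(\sigma)^{2k}H_k(\sigma)=\det\big[\mathfrak b(e_\sigma s^i/i!,\ e_\sigma s^j/j!)\big]_{i,j=0}^{k-1}. \tag{3.4}$$
The same formula holds with $\hat d$ and $\hat{\mathfrak b}$.

Our aim is to bound from below the seminorms
$$|u|_k=\sup\{|\mathfrak b(u,v)|:\ v\in\mathcal P_k,\ \|v\|\le1\}.$$

### 3.2. Operators that almost commute with the projector

As is customary for finite sections [10], we compute with sequences of operators modulo an ideal. Call a bounded sequence $(Z_k)$ *negligible* if, for each $p$, the operator $Z_k$ is within $k^{-p}$ of an operator of rank $O(\log^2k)$. The implied constant may depend on $p$. Negligible sequences form an ideal in the algebra of bounded sequences. We write $\equiv$ for equality modulo this ideal, and omit the index $k$.

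**Lemma 3.1.** *If $Z$ is a bounded sequence and the commutators $[Z,X]$ and $[Z,V]$ have bounded rank, then $Z\Pi\equiv\Pi Z$.*

*Proof.* Let $\varpi(s)=s(N-s)$, and define $G$ by $G\phi_j=\phi_j/(j^2+j+1)$. For a polynomial $f$, the function $u=Gf$ solves $-(\varpi u')'+u=f$. Integrating twice gives
$$KG=-V^2,\qquad K=\varpi(X)-V\varpi'(X)-V^2 .$$
Therefore $K[Z,G]=-[Z,V^2]-[Z,K]G$ has bounded rank. Every $u\in\ker K$ solves $(\varpi u')'=u$ on $(0,N)$, so $\dim\ker K\le2$. It follows that $[Z,G]$ has rank at most some constant $q$.

The rest is the ADI argument for matrices with displacement structure [16, 3]. Subtract from $G$ the midpoint of its eigenvalues for $j=k-1$ and $j=k$. Let $G_+$ and $G_-$ be the restrictions of the result to $\mathcal P_k$ and $\mathcal P_k^\perp$. They are self-adjoint, with spectra in $[k^{-4},1]$ and $[-1,-k^{-4}]$. For $Y=\Pi Z(I-\Pi)$ we have $\operatorname{rank}(G_+Y-YG_-)\le q$.

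For $t>0$ put
$$\Phi_t(Y)=(G_+-t)(G_++t)^{-1}\,Y\,(G_-+t)(G_--t)^{-1}.$$
The operator $\Phi_t(Y)$ satisfies the same rank condition as $Y$, and
$$Y-\Phi_t(Y)=-2t(G_++t)^{-1}(G_+Y-YG_-)(G_--t)^{-1}$$
has rank at most $q$. Apply $\Phi_t$ successively with $t=2^{-i}$, $0\le i\le\lceil4\log_2k\rceil$. All multipliers are contractions, and every point of $[k^{-4},1]$ lies in some $[t,2t]$. So this sweep reduces the norm by a factor of at least three.

Performing $O(\log k)$ sweeps shows that $Y$ is negligible. Since $[Z^*,G]$ also has rank at most $q$, the same argument applies to the adjoint of $(I-\Pi)Z\Pi$. ∎

### 3.3. The number of small singular values

**Theorem 3.2 (Square sections).** *The space $\mathcal P_k$ has a subspace $\mathcal U_k$ of codimension at most $C\log^2k$ on which $\|u\|\le k^C|u|_k$.*

*Proof.* A *partial translation with step $t$* is an operator $S$ that restricts a function to an interval $J$, moves it to $J+t$, and extends it by zero. Both intervals lie in $[0,N]$. We have $[X,S]=tS$ and $\operatorname{rank}[S,V]\le2$. The commutators $[\Pi,X]$ and $[\Pi,V]$ also have rank at most two, because $X$, $V$ and $V^*$ map $\mathcal P_k$ into $\mathcal P_{k+1}$. By Lemma 3.1, $\Pi$ commutes modulo negligible sequences with every $S\Pi S^*$, and with multiplication by the indicator function $\chi_J$ of any interval.

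*Step 1: the operator.* By (3.1),
$$(\hat{\mathfrak b}-\mathfrak r)\big(V^ru,\ v(N-\cdot)\big)=\int_0^N(\mathcal Bu)\,v\,ds, \tag{3.5}$$
where $\mathcal B$ is a bounded operator. A monomial $z^{p}e^{\mu z}$ of $\hat a$ and a monomial $z^{p'}e^{\nu z}$ of $\hat d$ contribute to $\mathcal B$ a multiple of $SV^{r-p-p'}$, where $S$ has step $N-\mu-\nu$.

Let $S_{ji}$ be the partial translation from $[i,i+1]$ to $[j,j+1]$, for $0\le i,j<N$. These operators multiply like matrix units. For a polynomial matrix $F(\zeta)$, put $F[V]=\sum S_{ji}F_{ji}(V)$. This map is multiplicative modulo finite rank. Splitting the integrals in (3.1) into unit intervals and comparing with (2.6), we find that the principal parts contribute
$$\mathcal B_0=\tilde B[V],\qquad \tilde B(\zeta)=\zeta^rB(1/\zeta).$$

*Step 2: inversion of the principal part.* Put $\Pi^{(j)}=\sum_iS_{ij}\Pi S_{ji}$. These operators commute with all the matrix units. Modulo negligible sequences they also commute with $V$ and $\Pi$, and hence with one another. Since $\Pi S_{jj}\equiv S_{jj}\Pi$, we have
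$$(\Pi^{(j)})^2\equiv\Pi^{(j)},\qquad \Pi\equiv\sum_jS_{jj}\Pi^{(j)} .$$
For $\Lambda\subset\{0,\dots,N-1\}$ define
$$E_\Lambda=\prod_{j\in\Lambda}\Pi^{(j)}\prod_{j\notin\Lambda}(I-\Pi^{(j)}),\qquad I_\Lambda=\sum_{j\in\Lambda}S_{jj}.$$
Then $\sum_\Lambda E_\Lambda\equiv I$ and $E_\Lambda\Pi\equiv E_\Lambda I_\Lambda$. Thus, after multiplication by $E_\Lambda$, the projector simply selects the principal submatrix $\tilde B_\Lambda$.

Let $f=\prod_{\Lambda\ne\emptyset}\det\tilde B_\Lambda$, which is a nonzero polynomial by Proposition 2.2(b). Let $F_\Lambda$ be the polynomial matrix $f\tilde B_\Lambda^{-1}$, padded with zeros. With $\mathcal Z_0=\sum_{\Lambda\neq\emptyset}E_\Lambda F_\Lambda[V]$ we obtain
$$\mathcal Z_0\Pi\mathcal B_0\Pi\equiv\sum_{\Lambda\ne\emptyset} E_\Lambda F_\Lambda[V]\,I_\Lambda\tilde B[V]I_\Lambda\equiv f(V)\sum_\Lambda E_\Lambda I_\Lambda\equiv f(V)\Pi . \tag{3.6}$$

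*Step 3: the remaining terms.* We claim that there are an integer $m$ and bounded sequences $\mathcal Z,\mathcal Y$ with
$$\mathcal Z\Pi\mathcal B\Pi\equiv(I-\mathcal YV)V^m\Pi . \tag{3.7}$$
In type (I), where $\mathcal B=\mathcal B_0$, this is (3.6) divided by the lowest nonzero coefficient of $f$.

Consider type (II). A *word* is a product of factors $\Pi$, $V$ and partial translations. If it has $q$ factors $V$ and total step $t$, its *degree* is $q+\rho t$. A word with $t>N$ is negligible. Indeed, multiply it on the right by $\chi_{[0,N]}=I$ and move this factor to the left, where it becomes $\chi_{[t,N+t]}=0$.

By Proposition 2.2(a), the words in $\mathcal B_0$ have degree $q_0=r-\rho(N-1)$. Those in $\mathcal B-\mathcal B_0$ have degree at least $q_0+\varepsilon$, for some $\varepsilon>0$. In particular, $\tilde B_{ji}$ is a multiple of $\zeta^{q_0-\rho(j-i)}$. Hence $f$ is a monomial, which we normalize to $\zeta^l$, and $(F_\Lambda)_{ji}$ is a multiple of $\zeta^{l-q_0-\rho(j-i)}$. So $\mathcal Z_0$ is a combination of words of degree $l-q_0$, and
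$$\mathcal Z_0\Pi\mathcal B\Pi\equiv(V^l-\mathcal E)\Pi,$$
where $\mathcal E$ is a combination of words of degree at least $l+\varepsilon$.

Choose an integer $p\ge(\rho N+1)/\varepsilon$ and multiply on the left by $\sum_{i<p}V^{l(p-1-i)}\mathcal E^i$. The right side becomes $(V^{lp}-\mathcal E^p)\Pi$. Each word in $\mathcal E^p$ either has $t>N$, or contains at least $lp+1$ factors $V$. Therefore $\mathcal E^p\equiv\mathcal YV^{lp+1}$ with $\mathcal Y$ bounded. This proves (3.7).

*Step 4: conclusion.* Since $V$ is compact, $\|\mathcal YVv\|\le\frac12\|v\|$ for all $v$ in a fixed subspace of finite codimension. For $u\in\mathcal P_{k-r}$, Markov's inequality gives $\|V^mu\|\ge k^{-C_1}\|u\|$. By imposing $O(\log^2k)$ linear conditions on $u$, we can ensure that

- $V^mu$ lies in the fixed subspace;
- the difference of the two sides of (3.7) maps $u$ to a vector of norm at most $\frac14k^{-C_1}\|u\|$;
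- $\mathfrak r(V^ru,\cdot)=0$.

For such $u$, (3.7) gives $\|u\|\le k^C\|\Pi\mathcal Bu\|$. Put $\tilde u=g(D)V^ru\in\mathcal P_k$. By (3.3) and (3.5), $\|\Pi\mathcal Bu\|\le k^C|\tilde u|_k$. Hence $u\mapsto\tilde u$ is injective, and $\|\tilde u\|\le k^C\|u\|\le k^C|\tilde u|_k$. Its image is the required subspace. ∎

### 3.4. Rectangular sections

We now remove the exceptional directions by adding a few test functions. Suppose that $\sigma=0$ is not an eigenvalue, so that $d(0)\ne0$. Define
$$\mathcal Au=Vu-\mathsf d(Vu)/d(0),$$
which is the primitive of $u$ annihilated by $\mathsf d$. Its norm on $\mathcal P_k$ is at most $k^C$.

Expand $e_z/d(z)=\sum_jy_jz^j$. Then $y_j$ is a polynomial with leading term $s^j/(j!\,d(0))$. From $\mathcal Ae_z=(e_z-d(z)/d(0))/z$ and (3.3) we get
$$\mathcal Ay_j=y_{j+1},\qquad \mathfrak b(y_i,y_j)=h_{i+j+1},\qquad \mathsf a(y_j)=h_j. \tag{3.8}$$
Thus, for all polynomials $u,v$,
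$$\mathfrak b(\mathcal Au,v)=\mathfrak b(u,\mathcal Av),\qquad \mathsf a(\mathcal Au)=\mathfrak b(u,y_0). \tag{3.9}$$

**Lemma 3.3.** *If $u\in\mathcal P_k$ and $\max(|\xi|,|\eta|)=1$, then $\|u\|\le k^C\big(\|\xi u+\eta\mathcal Au\|+|u|_1\big)$.*

*Proof.* Put $U=\mathcal Au$ and $f=\xi U'+\eta U$. Since $\|u\|=\|U'\|\le k^{C_1}\|U\|$, it suffices to estimate $U$. If $|\xi|\le\frac12k^{-C_1}$, then $|\eta|=1$ and $\|U\|\le2\|f\|$.

Otherwise $z=-\eta/\xi$ satisfies $|z|\le2k^{C_1}$. Let $s_0=0$ if $\operatorname{Re}z\le0$, and $s_0=N$ if not. Then
$$U(s)=U(s_0)e^{z(s-s_0)}+U_1(s),\qquad U_1(s)=\frac1\xi\int_{s_0}^se^{z(s-t)}f(t)\,dt .$$
Both exponentials have modulus at most one. Using $U_1'=zU_1+f/\xi$, we get $\|U_1\|_{C^r}\le k^C\|f\|$. Now apply $\mathsf a$ and $\mathsf d$. We have $\mathsf d(U)=0$, and $|\mathsf a(U)|\le C|u|_1$ by (3.9). Therefore
$$|U(s_0)|\,|e^{-zs_0}|\,\big(|a(z)|+|d(z)|\big)\le k^C(\|f\|+|u|_1).$$
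By (3.2), the factor multiplying $|U(s_0)|$ is at least $k^{-C}$. This bounds $U(s_0)$, and hence $U$. ∎

**Theorem 3.4 (Rectangular sections).** *There is a constant $C_0$ such that, with $\ell=\lceil C_0\log^2k\rceil$ and for all large $k$,*
$$\|u\|\le k^{C\ell}\,|u|_{j+2\ell}\qquad(u\in\mathcal P_j,\ 1\le j\le k+1).$$

*Proof.* Choose $C_0$ so that $\mathcal U_i$ has codimension at most $\ell$ in $\mathcal P_i$ for all $i\le2k$. The $\ell+1$ vectors $u,\mathcal Au,\dots,\mathcal A^\ell u$ lie in $\mathcal P_{j+\ell}$. Hence some nonzero polynomial in $\mathcal A$ of degree at most $\ell$ maps $u$ into $\mathcal U_{j+\ell}$. After scaling, write this polynomial as $\prod_{i=1}^\ell(\xi_i+\eta_i\mathcal A)$ with $\max(|\xi_i|,|\eta_i|)=1$.

Let $u_0=u$ and $u_i=(\xi_i+\eta_i\mathcal A)u_{i-1}$. By (3.9),
$$|u_i|_1\le|u_i|_{j+\ell}\le k^{C\ell}|u|_{j+2\ell}=:\delta\qquad(0\le i\le\ell).$$
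Theorem 3.2 gives $\|u_\ell\|\le k^C\delta$, and Lemma 3.3 gives $\|u_{i-1}\|\le k^C(\|u_i\|+\delta)$. Iterating from $i=\ell$ down to $i=1$ completes the proof. ∎

## 4. Convergence of the method

### 4.1. A preliminary bound on the coefficients

The next lemma turns growth estimates for $H_k$ into estimates for $t_k$. We will apply it twice.

**Lemma 4.1.** *Suppose $H_k=f^{2k}F_k$, where $f$ is meromorphic and $F_k$ is entire. Suppose that, for some $L_k\ge1$ and every $R$,*
$$\max_{|\sigma|\le R}|F_k|\le e^{C_RL_k}\max_{|\sigma|\le1}|F_k| .$$
*Let $\eta,p>0$ satisfy $\sum_kL_kk^{-\eta p}<\infty$. Then, for all $\sigma$ outside a set of $p$-dimensional Hausdorff measure zero, there is no breakdown and*
$$t_k=f'/f+O(L_kk^{\eta-1}),\qquad t_k'=O(1+L_kk^{2\eta-1}).$$

*Proof.* Fix $R$. Apply Jensen's formula and the Borel–Carathéodory inequality, as in [21, §3.9], about a point where $|F_k|$ attains its maximum on the unit disk. They show that, on $|\sigma|\le R+1$,
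$$\frac{F_k'}{F_k}=\sum_j\frac1{\sigma-\sigma_j}+\text{a holomorphic function of size }O(L_k),$$
where the sum has $O(L_k)$ terms. Let $|\sigma|\le R$ have distance at least $k^{-\eta}$ from all the $\sigma_j$. Then $F_k'/F_k=O(L_kk^\eta)$ and $(F_k'/F_k)'=O(L_kk^{2\eta})$.

By the summability assumption, the points that violate the distance condition for infinitely many $k$ form a set of $p$-dimensional measure zero. Discard also the countably many eigenvalues, and the zeros and poles of $f$ and of the $H_k$. The result follows from (2.3). ∎

Call a shift *tame* if it is not an eigenvalue, there is no breakdown, and $|\alpha_k|+|\omega_k|\le k^C$.

**Lemma 4.2.** *Almost every shift is tame.*

*Proof.* Put $F_k=\hat d^{2k}H_k$, and write it as a determinant as in (3.4). By (3.1), all entries are combinations of a fixed finite set of monomials $\sigma^pe^{\mu\sigma}$. So $F_k$ is annihilated by an operator $\prod_{i=1}^L(\partial_\sigma-\mu_i)$ with $L\le k^C$ and $|\mu_i|\le Ck$.

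The functions $\prod_{i\le j}(\partial_\sigma-\mu_i)F_k$, $0\le j<L$, solve a constant bidiagonal first-order system of norm $O(k)$. By Cauchy's estimates, their values at zero are at most $(Ck+L)^L\max_{|\sigma|\le1}|F_k|$. Hence Lemma 4.1 applies with $f=1/\hat d$, $L_k=k^C$, $p=2$ and $\eta$ large. Now use (2.4). ∎

### 4.2. The Hankel determinants

The coefficient of $\phi_j$ in $s^j/j!$ is
$$\kappa_j=\frac{N^{j+1/2}\,j!}{(2j)!\sqrt{2j+1}},\qquad\text{so that}\qquad \frac{\kappa_{j+1}}{\kappa_j}\sim\frac N{4j},\qquad \kappa_j^{1/j}\sim\frac{eN}{4j}. \tag{4.1}$$
Let $\mathsf B_k(\sigma)=[\mathfrak b(e_\sigma\phi_i,e_\sigma\phi_j)]_{i,j<k}$. By (3.4),
$$d(\sigma)^{2k}H_k(\sigma)=\kappa_0^2\cdots\kappa_{k-1}^2\det\mathsf B_k(\sigma). \tag{4.2}$$

**Theorem 4.3 (Estimates at a tame shift).** *If the shift $0$ is tame, then*
$$\log|\Omega_k/\kappa_k^2|=O(\log^3k),\qquad \|\mathsf B_k(0)^{-1}\|\le\exp(C\log^3k).$$

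*Proof.* Put $v_j=p_j(\mathcal A)y_0$ and $\psi_j=\kappa_j\phi_j/d(0)$. Both have the same leading term as $y_j$, and $\mathfrak b(v_i,v_j)=\delta_{ij}\Omega_j$ by (3.8).

In each of these two bases, $\mathcal A$ is an upper Hessenberg matrix with unit subdiagonal, whose entries with indices up to $2k$ are bounded by $k^C$. For the $v_j$ this follows from (2.1) and tameness. For the $\psi_j$ it holds because $\kappa_j/\kappa_i\le C$ when $j\ge i$.

Write $v_j=\sum_{i\le j}\mathsf c_{ij}\psi_i$ and $\psi_j=\sum_{i\le j}\tilde{\mathsf c}_{ij}v_i$, with $\mathsf c_{-1,j}=0$. Compare the coefficients of $\psi_i$ in the two expansions of $\mathcal Av_j$. This bounds $|\mathsf c_{i,j+1}-\mathsf c_{i-1,j}|$ by $k^C$ times the largest entry on the preceding superdiagonals. The same holds for $\tilde{\mathsf c}$. By induction on the superdiagonal,
$$|\mathsf c_{ij}|,\ |\tilde{\mathsf c}_{ij}|\le k^{C(j-i)}\qquad(i\le j\le2k). \tag{4.3}$$

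Let $k$ be large and $\ell$ as in Theorem 3.4. Split the Legendre expansion of $v_k$ as $u+\tilde u$, where $u$ is the part in $\mathcal P_{k-2\ell}$. By (4.1) and (4.3), $\|\tilde u\|\le k^{C\ell}\kappa_k$. Since $|v_k|_k=0$, we have $|u|_k=|\tilde u|_k\le k^C\|\tilde u\|$. Theorem 3.4, applied to $u$, gives
$$\|v_k\|\le k^{C\ell}\kappa_k,\qquad\text{and hence}\qquad|\Omega_k|\le k^{C\ell}\kappa_k^2 .$$

Next, $\mathfrak b(v_k,\psi_j)$ is zero for $j<k$ and equals $\tilde{\mathsf c}_{kj}\Omega_k$ for $j\ge k$. Theorem 3.4, applied to $v_k$, therefore gives
$$\kappa_k/|d(0)|\le\|v_k\|\le k^{C\ell}|v_k|_{k+1+2\ell}\le k^{C\ell}|\Omega_k|/\kappa_k .$$
This proves the first assertion. The second follows from $\|\mathsf B_k(0)^{-1}\|\le\sum_{j<k}\|v_j\|^2/|\Omega_j|$. ∎

A bound for the inverse at one shift controls the determinant at all others.

**Theorem 4.4 (Growth in the shift).** *If the shift $0$ is tame, then the entire functions $F_k(\sigma)=e^{-kN\sigma}d(\sigma)^{2k}H_k(\sigma)$ satisfy, for every $R$,*
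$$\max_{|\sigma|\le R}|F_k|\le\exp(C_R\log^6k)\,|F_k(0)| .$$

*Proof.* Let $X_k$ be the compression of $X$ to $\mathcal P_k$. In the Legendre basis it is real symmetric, with $\|X_k\|\le N$ and $\operatorname{tr}X_k=kN/2$. For $|\sigma|\le R$ put
$$\mathsf G=e^{\sigma X_k}\mathsf B_k(0)e^{\sigma X_k},\qquad \Delta=\mathsf B_k(\sigma)-\mathsf G.$$
Then $\|\Delta\|\le k^C$ and $\|\mathsf G^{-1}\|\le\exp(C\log^3k)$. By (4.2), $F_k(\sigma)/F_k(0)=\det(I+\mathsf G^{-1}\Delta)$.

If $u\in\mathcal P_{k-m}$, then $X^ju=X_k^ju$ for $j\le m$. For every $j$, both vectors have $C^r$ norm at most $k^C(2N)^j\|u\|$. Hence, for $m$ large in terms of $R$,
$$\|e_\sigma u-e^{\sigma X_k}u\|_{C^r}\le k^C\sum_{j>m}\frac{(2NR)^j}{j!}\|u\|\le k^Ce^{-m}\|u\| .$$
So the leading block of $\Delta$ of order $k-m$ has norm at most $k^Ce^{-m}$. The rest of $\Delta$ has rank at most $2m$.

Take $m=\lceil C_1\log^3k\rceil$ with $C_1$ large, and let $k$ be large. All singular values $s_j$ of $\mathsf G^{-1}\Delta$ are at most $\exp(C\log^3k)$, and all but $2m$ of them are at most $1/k$. The inequality $|\det(I+\mathsf G^{-1}\Delta)|\le\prod_j(1+s_j)$ completes the proof. ∎

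### 4.3. Proof of Theorem 1.1

*Statement 1.* By Lemma 4.2 there is a tame shift, which we move to the origin. By Theorem 4.4, Lemma 4.1 applies with $f=e^{N\sigma/2}/d$ and $L_k=\log^6(k+2)$. Let $\frac12<\eta<1$. Together with (2.4), the lemma shows that, outside a set $\Sigma_\eta$ of Hausdorff dimension at most $1/\eta$, there is no breakdown and
$$\alpha_k=O(k^{\eta-1}\log^6k),\qquad \omega_k=O(k^{2\eta-2}\log^{12}k).$$
Recall that $|\beta_{k+1}|=|\gamma_{k+1}|=|\omega_k|^{1/2}$. Taking $\Sigma=\bigcap_\eta\Sigma_\eta$ proves the first assertion. Letting $\eta\to\frac12$ along a sequence proves the second.

Now fix $\sigma\notin\Sigma$. Then $\mathbf T$ is compact on $\ell^2$, and $T_k$, padded with zeros, converges to it in norm. The step from compactness to convergence of the approximants is classical, see [2]. We give the details needed for the rates.

*Statement 2.* By (2.2) and analytic continuation,
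$$h(z)=h_0+h_1w\,\mathbf e_1^T(I-w\mathbf T)^{-1}\mathbf e_1 .$$
Let $\theta\ne0$ be an eigenvalue of $\mathbf T$ whose spectral projector $\mathbf P$ has rank $m$. Since $\mathbf e_1$ is cyclic, $(\mathbf T-\theta)^{m-1}\mathbf P\mathbf e_1$ is an eigenvector. Its first entry is nonzero because all $\gamma_j\ne0$. So $h$ has a pole of order exactly $m$ at $\sigma+1/\theta$. By Proposition 2.2, the nonzero eigenvalues of $\mathbf T$ therefore correspond exactly to the eigenvalues of $M$, with algebraic multiplicities equal to the indices. Statement 2 follows from norm convergence.

*Statement 5.* Norm convergence also gives $R_k\to h$ locally uniformly away from the poles. Since $T_{k+1}e_{k+1}\to0$, we have in the same sense
$$Q_k/Q_{k+1}=e_{k+1}^T(I-wT_{k+1})^{-1}e_{k+1}\to1,\qquad\text{and so}\qquad|Q_k|^{1/k}\to1 .$$
Summing (2.2), and using $\Omega_{k+1}/\Omega_k\to0$, yields
$$h-R_k=(1+o(1))\,\Omega_kw^{2k+1}/Q_k^2 . \tag{4.4}$$
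The shift $\sigma$ is tame, so Theorem 4.3 and (4.1) give $k|\Omega_k|^{1/(2k)}\to eN/4$. Returning to the variable $\lambda$ supplies the factor $\tau$.

*Statement 3.* Let $z_0$ be a pole of $h$ of order $m$. Take a closed disk of small radius $\varepsilon$ about $z_0$ that contains neither $\sigma$ nor any zero or other pole of $h$. For large $k$, statement 2 and the argument principle show that $R_k$ has $m$ poles and no zeros in this disk. Hence
$$\frac1{R_k}-\frac1h=\frac{h-R_k}{hR_k}$$
is holomorphic there. By (4.4), the numerator and denominator on the right both have winding number $-2m$ on the boundary. So the function has no zeros in the disk, and its modulus lies between its extreme values on the boundary.

At a Ritz value $z^{(k)}$ its modulus is $|1/h(z^{(k)})|$, which is comparable to $|z^{(k)}-z_0|^m$. Thus every limit point of $k|z^{(k)}-z_0|^{m/(2k)}$ is within $eN\varepsilon/4$ of $eN|z_0-\sigma|/4$. Let $\varepsilon\to0$.

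*Statement 4.* Let $m=1$, let $L$ be the residue of $M^{-1}$ at $z_0$, and put $w_0=z_0-\sigma$. Then $Lb$ and $L^*c$ are right and left eigenvectors. Let $\theta_k$ be the eigenvalue of $T_k$ that tends to $1/w_0$. The right Ritz vector is a multiple of $\pi_k(\mathbf A)\mathbf x$, where $\pi_k(\theta)=p_k(\theta)/(\theta-\theta_k)$. The method returns its first block, which by Section 2.1 is
$$\frac1{2\pi i}\oint_{|w|=\varepsilon}\tilde Q_k(w)\,M(\sigma+w)^{-1}b\,\frac{dw}{w^k},\qquad \tilde Q_k(w)=\frac{Q_k(w)}{1-\theta_kw}.$$

Move the contour to a large circle $|w|=R$ that avoids the poles. The new integral is at most $e^{o(k)}R^{-k}$. The residue at $w_0$ is $\tilde Q_k(w_0)w_0^{-k}Lb$, and $|\tilde Q_k(w_0)|^{1/k}\to1$ because $\tilde Q_k$ has no zeros near $w_0$. Every other residue would vanish if the nearby zeros of $\tilde Q_k$ were moved onto the pole. By statement 3, these residues decay faster than any geometric sequence. So the scaled vector differs from $Lb$ by at most $e^{o(k)}(|w_0|/R)^k$, where $R$ is arbitrarily large.

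The left approximation is the first stored vector in the representation of [6, Section 3.5]. Its conjugate transpose is the same integral with $c^*M^{-1}$ in place of $M^{-1}b$, so the same argument applies. ∎

## 5. Examples

### 5.1. Delay-differential equations

The test problem $M(\lambda)=-\lambda^2I+A_0+e^{-\lambda}A_1$ of [6] is of type (I) for every $A_0$ and every $A_1\neq0$. If $A_1$ is nonsingular and nonderogatory, then $N=n$. For starting vectors and shifts as in Theorem 1.1, a simple eigenvalue is then approximated with error
$$|\lambda^{(k)}-\lambda|=\Big((1+o(1))\frac{e\,n\,|\lambda-\sigma|}{4k}\Big)^{2k}.$$
If $A_1$ has rank one, the factor $n$ disappears.

A problem $\sum_{j=0}^mP_j(\lambda)e^{-j\tau\lambda}$ with commensurate delays, $\det P_0\not\equiv0$ and $P_m\not\equiv0$ becomes a problem of type (I) after companion linearization in $e^{-\tau\lambda}$. The theorem applies to the method run on this linearization.

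### 5.2. An entire problem with no good shift

The delay structure cannot be replaced by a growth condition on $M$. Take $n=1$, $b=c=1$ and
$$M(\lambda)=\sum_{j\ge1}\varepsilon_j\lambda^{n_j},\qquad \varepsilon_j>0,\qquad n_1=1,\qquad n_{j+1}=(n_j+1)^4 .$$
Then $M^{2k}H_k=\pm\tilde H_k$, where $\tilde H_k$ is the Hankel determinant formed from the Taylor coefficients of $M$.

Let $k=n_j+1$, and truncate the series after the term $j+1$. When $\varepsilon_{j+1}=0$, the last row and column of the Hankel matrix vanish, and the remaining block has a nonzero constant determinant. Hence
$$\tilde H_k(\sigma)=\text{const}\cdot\varepsilon_{j+1}\sigma^{k^4-2k+1}+O(\varepsilon_{j+1}^2),\qquad\text{const}\ne0 .$$
If the $\varepsilon_j$ decrease fast enough, the full series has order zero and satisfies
$$\big|\tilde H_k'/\tilde H_k-(k^4-2k+1)/\sigma\big|\le1\qquad(1/j\le|\sigma|\le j).$$

At $\sigma=0$ the method is undefined, since $M(0)=0$. At any other shift where it is defined and does not break down, (2.3) gives $|t_k|/k\to\infty$ along these $k$. So $T_k$ has an eigenvalue tending to infinity, and spurious Ritz values accumulate at the shift itself.

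## 6. Discussion, conclusions and outlook

For delay problems of types (I) and (II), with random starting vectors and a random complex shift, the infinite bi-Lanczos method almost surely produces a compact tridiagonal matrix. Its nonzero eigenvalues correspond exactly to the eigenvalues of the problem. No symmetry or positivity is needed. The asymptotic rate at an eigenvalue depends only on its index, its distance from the shift, and the product $N\tau$.

The results are asymptotic and assume exact arithmetic. Their constants depend on the problem, the starting vectors and the shift. When $N$ is large, the factorial rate may only become visible beyond the iteration counts used in practice. The stagnation in floating point arithmetic observed in [6] is not addressed.

Two questions remain open. We do not know whether $\Sigma$ can have dimension exactly one; in particular, Theorem 1.1 gives no guarantee for a random *real* shift. Problems with incommensurate delays that are neutral, or have a singular matrix $A_m$, are also not covered, because their principal parts need not reduce to a finite Bezout matrix.
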